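# Limits on the Rate of Conditional Hazard Estimation with an Identifiable Single Functional Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far large small ball probabilities can improve the uniform rates of conditional hazard estimation in the single functional index model. We assume that these probabilities are comparable to one function $\phi$, over a set of indices and a bounded set of curves of positive probability, and that these indices are identifiable. For every possible $\phi$, we find the supremum of the Hausdorff dimension of such an index set in a $p$-dimensional flat. It is $p$ times the proportion of scales $r$ at which $\phi$ is linear, up to constants, between $r$ and $r\log(1/r)$. A segment of indices forces $\phi(r)\asymp r$, while $\phi(r)=r^s$ with $s<1$ allows only countably many indices in each flat. For a given index and Hölder exponents $b_1,b_2\le1$, the best minimax exponent compatible with dimension $p\alpha$ is $(2+\alpha/b_1+1/b_2)^{-1}$, with or without censoring.

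**Keywords:** Censored data; Conditional hazard function; Identifiability; Minimax rate; Single functional index; Small ball probability

**Mathematics Subject Classification:** Primary 62G05; Secondary 62N02, 28A78

## 1. Introduction

Bouchentouf, Hamel, Rabhi and Soltani [3] estimate the hazard function of a lifetime given a projection $\langle Z,\theta\rangle$ of a functional covariate. Their uniform rates involve a small ball function $\phi$, common to all curves and all candidate indices. The larger $\phi$ is, the faster the rate.

Their pointwise theorems allow any small ball probability. Their uniform hypothesis (A1) also bounds $\phi'$, so that $\phi(r)=O(r)$, and the rate cannot be better than for a scalar covariate with a density. It is natural to drop this bound and allow, for instance, $\phi(r)=r^s$ with $s<1$. We shall see that the kernel estimator at a given index does not need the bound.

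The obstacle is identifiability. To be identifiable, an index must send distinct curves to the same value. When its values fill only a thin set, few indices can do so. We measure this effect exactly and deduce the best possible exponent of convergence.

Section 2 reviews earlier work and presents the model. Section 3 bounds the size of the index set (3.1) and constructs examples showing that the dimension bound is sharp (3.2). Section 4 gives the rates for non-censored (4.1) and censored data (4.2). The technical lemmas are proved in Section 5.

## 2. Setting the Problem

### 2.1 Bibliographic context

Uniform rates in terms of small balls and entropy come from Ferraty *et al.* [7]. For the single functional index, see Aït-Saïdi *et al.* [1], Chen *et al.* [5] and, under censoring, [3] and Kadiri *et al.* [9]. Kernel regression with singular covariates is studied by Schafgans and Zinde-Walsh [13]. Gaïffas [8] and Mas [11] give regression lower bounds for a prescribed small ball function. Our question is which small ball functions a whole family of identifiable indices can share.

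The closest mathematical work concerns exceptional projections. The count behind Theorem 3.1 adapts the argument of Kaufman [10]. Barański *et al.* [2] show that almost every projection of a measure of small dimension is almost surely injective. Orponen [12] proves that the projections of a planar set have less than the expected Assouad dimension only for a zero-dimensional set of directions, and Wu [15] shows that this set is countable. These last two theorems require a loss of dimension, which identifiability does not imply (see Remark 3.9).

Our examples use restricted digits, as do the groups of Erdős and Volkmann [6], and non-singular translates of infinite convolutions, as in Brown and Moran [4]. To our knowledge, the countability criterion and the dimension formula below are new.

### 2.2 Small balls and identifiability

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $e_0,e_1,\dots$. As in [1], an *index* is a vector $\theta$ with $\langle\theta,e_0\rangle=1$. A *design* consists of the law of $Z$, a bounded Borel set $\mathcal S\subset\mathcal H$ with $\mathbb P(Z\in\mathcal S)>0$, and a nonempty set $\Theta$ of indices. Our hypotheses are the following.

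**(B1)** There are $\phi:(0,1]\to(0,\infty)$ and $C_0$ such that, for all $\theta\in\Theta$, $z\in\mathcal S$ and $r\le1$,
$$C_0^{-1}\phi(r)\le\mathbb P\big(|\langle Z-z,\theta\rangle|\le r\big)\le C_0\phi(r).$$

**(B2)** If $\theta\in\Theta$ and $\theta'\ne\theta$ is any index, then $\langle Z,\theta'\rangle$ is not almost surely equal, on $\{Z\in\mathcal S\}$, to a Borel function of $\langle Z,\theta\rangle$.

Hypothesis (B1) is (A1) of [3] without the condition on $\phi'$. The balls in [3] are open and punctured, which makes no difference for atomless projections. If (B2) fails, every model with index $\theta'$ is also, on $\mathcal S$, a model with index $\theta$ and a measurable link.

Equivalently, (B2) says that for $\theta\in\Theta$ the quadratic form
$$I_\theta(v)=\inf_{\psi}\ \mathbb E\Big[\big(\langle Z,v\rangle-\psi(\langle Z,\theta\rangle)\big)^2\,\mathbf 1_{Z\in\mathcal S}\Big]$$
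is positive at every nonzero $v\perp e_0$.

A *$p$-flat* is an affine space $\Pi$ of indices, of finite dimension $p\ge1$. If $V$ is its direction, put
$$\Theta_\kappa=\{\theta\in\Theta\cap\Pi:\ \|\theta\|\le1/\kappa,\ \ I_\theta(v)\ge\kappa\|v\|^2\text{ for all }v\in V\}.$$
Under (B2),
$$\Theta\cap\Pi=\bigcup_{i\ge1}\Theta_{1/i}.\tag{1}$$

We write $N(\cdot,r)$ for covering numbers, $\dim$ for Hausdorff dimension, and $\underline d(G)=\liminf_m\#(G\cap[1,m])/m$ for $G\subset\mathbb N=\{1,2,\dots\}$. The positive constants $c,C$ may depend on the design, $p$, $\kappa$ and the model parameters.

### 2.3 The model and its estimator

We observe $n$ independent copies of $(T,\Delta,Z)$, where $T=\min(X,C^*)$ and $\Delta=\mathbf 1_{X\le C^*}$. Fix $b_1,b_2\in(0,1]$ and $A\ge100$. For a given design, $\mathcal P_\theta$ is the class of laws with the following properties.

- The lifetime $X$ and the censoring time $C^*$ are independent given $Z$, and their conditional laws depend only on $u=\langle Z,\theta\rangle$.
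- Let $f(t,u)$ be the conditional density of $X$, and put $\varphi(t,u)=f(t,u)\mathbb P(C^*>t\mid u)$ and $L(t,u)=\mathbb P(T\le t\mid u)$. On $[0,3]\times\mathbb R$, we have $\varphi\le A$ and $L\le1-1/A$, and the increments of both functions are at most $A(|u-u'|^{b_1}+|t-t'|^{b_2})$.

Non-censored data correspond to $C^*=\infty$. The hazard $h(\theta,t,z)$ is the value of $\varphi/(1-L)$ at $(t,\langle z,\theta\rangle)$. The loss $\|\cdot\|_\infty$ is the supremum over $t\in[1,2]$ and $z\in\mathcal S$.

Let $H$ be a distribution function with a Lipschitz density supported in $[-1,1]$, and let $\mathcal W=\{i:|\langle Z_i-z,\theta\rangle|\le h_K\}$. With the box kernel, the estimator of [3] is $\widetilde h=\widehat\varphi/(1-\widehat L)$, where
$$\widehat\varphi=\frac1{h_H\,\#\mathcal W}\sum_{i\in\mathcal W}\Delta_iH'\Big(\frac{t-T_i}{h_H}\Big),\qquad \widehat L=\frac1{\#\mathcal W}\sum_{i\in\mathcal W}H\Big(\frac{t-T_i}{h_H}\Big).$$

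## 3. Small Ball Function and Size of the Index Set

Call $\phi$ *admissible* if it is comparable to a positive nondecreasing function $\phi_0$ for which $\phi_0(r)/r$ is nonincreasing. Define
$$\Lambda(\phi)=\lim_{a\to\infty}\ \underline d\,\Big\{j:\ \phi(j2^{-j})\ge\frac{j}{a}\,\phi(2^{-j})\Big\}.$$
For example, $\Lambda=1$ for $\phi(r)=r\log(e/r)$, and $\Lambda=0$ for $\phi(r)=r^s$ with $s<1$. We shall also use the condition

**(P)** For some $s<1$, we have $\phi(\lambda r)\le C\lambda^s\phi(r)$ whenever $1\le\lambda\le1/r$.

### 3.1 Necessary conditions

**Theorem 3.1.** *Under (B1) and (B2), for every $p$-flat $\Pi$ and every $\kappa>0$,*
$$N(\Theta_\kappa,r)\le C\,\phi(r)^{-p},\qquad 0<r\le1.$$
*If $\Theta\cap\Pi$ has positive outer Lebesgue measure in $\Pi$, then $\phi(r)\asymp r$. In particular, this holds whenever $\Theta$ contains a segment.*

The next theorem depends on how $\phi$ varies from scale to scale, and can be much stronger.

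**Theorem 3.2.** *Assume (B1) and (B2), and let $\Pi$ be a $p$-flat.*

*(i) We have $\dim(\Theta\cap\Pi)\le p\,\Lambda(\phi)$.*

*(ii) Under (P), the set $\Theta\cap\Pi$ is at most countable, and $N(\Theta_\kappa,r)\le C(\log(e/r))^C$.*

The proofs rest on three lemmas. For $B\subset\mathbb N$, write $g(j)=\#(B\cap[1,j])$. Put $k_j=\lfloor\log_2j\rfloor$ and $J_a=\{j:g(j)-g(j-k_j)\le a\}$.

**Lemma 3.3.** *Under (B1), $\phi$ is admissible. For every admissible $\phi$ there is $B\subset\mathbb N$ such that*
$$\phi(r)\asymp2^{g(j)-j}\qquad(2^{-j-1}\le r\le2^{-j},\ j\ge0),\tag{2}$$
*and then $\Lambda(\phi)=\lim_{a\to\infty}\underline d(J_a)$.*

**Lemma 3.4.** *Under (B1), a $2^{-j}$-separated subset of $\Theta_\kappa$ has at most $C\phi(2^{-j})^{-p}$ elements.*

**Lemma 3.5.** *Under (B1), there are constants $a_0,C$ with the following property. For each integer $k\ge1$, one can attach to every $\theta\in\Theta_\kappa$ a set $\mathcal E(\theta)$ of at most $Ck2^k$ integers such that, whenever $\theta,\theta'\in\Theta_\kappa$, $j\ge k$ and $2^{-j-1}<\|\theta-\theta'\|\le2^{-j}$,*
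$$g(j)-g(j-k)\le a_0\qquad\text{or}\qquad j\in\mathcal E(\theta)\cup\mathcal E(\theta').$$

**Proof of Theorem 3.1.** The covering bound follows from Lemma 3.4 and (2). In the second assertion, (1) shows that some $\Theta_\kappa$ has positive outer measure. Then $N(\Theta_\kappa,r)\ge cr^{-p}$, so $\phi(r)\le Cr$. Admissibility gives $\phi(r)\ge cr$. ∎

**Proof of Theorem 3.2.** Say that a distance has *scale* $j$ if it lies in $(2^{-j-1},2^{-j}]$. Let $\Theta'\subset\Theta_\kappa$. Suppose that all scales in $[1,m]$ of distances in $\Theta'$ belong to a set $J\subset[1,m]$, which is a union of $q$ intervals of integers. Then
$$N(\Theta',2^{-m})\le C^{q+1}2^{p\#J}.\tag{3}$$
Indeed, first divide $\Theta'$ into $C$ pieces of diameter at most $1/2$. If $j\notin J$, a piece of diameter at most $2^{-j}$ has diameter at most $2^{-j-1}$. Across a maximal interval $[j,j+\ell)$ of $J$, such a piece splits into at most $C2^{p\ell}$ pieces of diameter at most $2^{-j-\ell}$.

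(i) For large $m$, apply Lemma 3.5 with $k=k_m-\lceil3\log_2k_m\rceil$. Then $\#\mathcal E(\theta)\le Cm/k_m^2$. Sorting the indices by $\mathcal E(\theta)\cap[1,m]$ divides $\Theta_\kappa$ into at most $(m+1)^{Cm/k_m^2}=2^{o(m)}$ classes. In each class, apart from $o(m)$ exceptions, the scales up to $m$ belong to
$$R=\{j\in[k_m,m]:\ g(j)-g(j-k)\le a_0\}.$$

To describe $R$, cut $[k_m,m]$ into $O(m/k)$ intervals of length at most $k$. In each of them, at most $a_0$ elements of $B$ lie between the first and last points of $R$. Thus $R$ is covered by $O(m/k)$ subintervals of $[k_m,m]$ on which $g$ is constant.

On such a subinterval, $g(j)-g(j-k)$ is nonincreasing, so its points in $R$ form an interval. Let $j_*$ be the first of them. Any later one with $j\ge j_*+k_m-k$ satisfies $j-k_j\ge j_*-k$, and therefore belongs to $J_{a_0}$. Hence $R$ is a union of $o(m)$ intervals, and
$$\#(R\setminus J_{a_0})=O\big(m(k_m-k)/k\big)=o(m).$$
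Applying (3) to each class gives
$$\log_2N(\Theta_\kappa,2^{-m})\le p\,\#(J_{a_0}\cap[1,m])+o(m).$$
Hausdorff dimension is at most lower box dimension, so $\dim\Theta_\kappa\le p\Lambda(\phi)$. We conclude by (1).

(ii) By (P) and (2), there is a fixed $k$ such that $g(j)-g(j-k)>a_0$ for all $j\ge k$. The sets $\mathcal E(\theta)$ now have bounded size. Sorting as above gives at most $(m+1)^C$ classes, and (3) covers each by $C$ balls.

Sorting by the whole set $\mathcal E(\theta)$ gives countably many classes. In each, the nonzero distances are bounded below, so the class is finite. Countability follows from (1). ∎

### 3.2 Sharpness

Let $\Pi_p=e_0+\operatorname{span}(e_1,\dots,e_p)$.

**Theorem 3.6.** *Let $\phi$ be admissible.*

*(i) For every $\alpha<\Lambda(\phi)$, there is a design satisfying (B1) with this $\phi$, and (B2), such that $\dim(\Theta\cap\Pi_p)\ge p\alpha$ for all $p$.*

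*(ii) If (P) fails, there is a design satisfying (B1) with this $\phi$, and (B2), such that $\Theta\cap\Pi_1$ is uncountable.*

*In both cases $Z\in\mathcal S$ almost surely, and $\mathcal S$ and $\Theta$ are compact with $\log N(\cdot,r)=O(\log^2(e/r))$.*

Thus **the supremum of $\dim(\Theta\cap\Pi_p)$ under (B1) and (B2) is exactly $p\Lambda(\phi)$**. An uncountable set $\Theta\cap\Pi_p$ is possible exactly when (P) fails.

For $B\subset\mathbb N$, let $\rho(j)$ be the distance from $j$ to the largest element of $B\cup\{0\}$ not exceeding $j$.

**Lemma 3.7.** *Let $B,G_1,G_2,\dots\subset\mathbb N$ satisfy*
$$\sum_{j\in G_i}2^{-\rho(j)}\le2^{-i-4}\qquad(i\ge1).\tag{4}$$
*There is a design satisfying (B1) with $\phi$ as in (2), (B2), and the last sentence of Theorem 3.6, whose index set is*
$$\Theta=\Big\{e_0+\sum_{i\ge1}2^{i/2}a_ie_i:\ a_i=\sum_{j\in G_i}\omega_{ij}2^{-j},\ \ \omega_{ij}\in\{0,1\}\Big\}.$$

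Since $\sum_jj^{-1}(k_j+1)^{-2}<2$, condition (4) holds for
$$G_i=\{j:\ 2^{\rho(j)}\ge2^{i+5}j(k_j+1)^2\}.\tag{5}$$

**Lemma 3.8.** *If $\phi$ is admissible and $\alpha<\Lambda(\phi)$, the set $B$ in (2) can be chosen so that every set (5) has lower density at least $\alpha$.*

**Proof of Theorem 3.6.** In Lemma 3.7, choose the $\omega_{ij}$ as independent fair bits. Then $a_i$ falls in any interval of length $2^{-m}$ with probability at most $3\cdot2^{-\#(G_i\cap[1,m])}$. The mass distribution principle gives
$$\dim(\Theta\cap\Pi_p)\ge\sum_{i\le p}\underline d(G_i).\tag{6}$$
Together with Lemma 3.8, this proves (i).

If $B$ meets every interval of $q$ positive integers, then (2) implies (P) with $s=1-1/q$. So $\rho$ is unbounded when (P) fails. We can then choose infinite sets $G_i$ satisfying (4), which proves (ii). ∎

**Remark 3.9.** Arbitrarily large powers of the logarithm occur in the bound for $N(\Theta_\kappa,r)$. Take $B$ corresponding to $\phi(r)=r^s$, $0<s<1$, and work in the plane with $Z=e_0\sum_{j\notin B}\omega_j2^{-j}+\xi e_1$, all bits being independent and fair. Let $\mathcal S$ be its support. Take $\theta=e_0+ae_1$, where $a$ is any sum of $q$ distinct terms $2^{-j}$, $j\notin B$.

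The law of the index is the average of two translates of one Cantor measure, so (B1) holds. These translates share mass at least $2^{-q}$, so $I_\theta(e_1)\ge2^{-q-2}$. Finally, $N(\Theta,r)\ge c\log^q(1/r)$. Here $Z$ and all these projections have the same dimension.

## 4. Optimal Rates of Convergence

Under (B1), let $r_n$ be the smallest $r\in\{2^{-j}:j\ge0\}$ with $n\phi(r)r^{2b_1+b_1/b_2}\ge\log n$. Put
$$\varepsilon_n=r_n^{b_1},\qquad h_K=r_n,\qquad h_H=r_n^{b_1/b_2}.$$
By (2), for large $n$,
$$n^{-C}\le r_n\le n^{-c},\qquad n\phi(h_K)h_H\varepsilon_n^2\asymp\log n.\tag{7}$$
The next two propositions use standard arguments to show that $\varepsilon_n$ is the minimax rate.

### 4.1 Non-censored data

**Proposition 4.1.** *Under (B1), there is $c>0$ such that, for large $n$, every $\theta\in\Theta$ and every estimator $\widehat h$, some non-censored law in $\mathcal P_\theta$ gives $\mathbb P(\|\widehat h-h\|_\infty\ge c\varepsilon_n)\ge1/2$.*

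**Proof.** Fix $z_0\in\mathcal S$ and put $u_0=\langle z_0,\theta\rangle$. Let $\psi$ be Lipschitz and supported in $[0,1]$, with $\int\psi=0$ and $\max|\psi|=1$. For a small constant $\eta>0$ and $0\le k<M=\lfloor1/h_H\rfloor$, define
$$f_k(t,u)=e^{-t}+\eta\varepsilon_n\Big(1-\frac{|u-u_0|}{h_K}\Big)_+\psi\Big(\frac{t-1}{h_H}-k\Big),\qquad t\ge0.$$
Since $\min(1,x)\le x^b$ for $b\le1$, these densities define laws in $\mathcal P_\theta$.

At $z_0$, the $k$-th hazard equals $1$ outside $1+h_H(k,k+1)$. It differs from $1$ by at least $\eta\varepsilon_n(1-h_H)$ somewhere inside. The hazards are therefore $\eta\varepsilon_n/2$-separated.

The Kullback divergence of each sample law from the one with density $e^{-t}$ is at most
$$Cn\eta^2\varepsilon_n^2h_H\phi(h_K)\le C\eta^2\log n.$$
By Fano's inequality (see [14]), any test between the $M$ laws has average error at least $1-(C\eta^2\log n+\log2)/\log M$. Since $\log M\ge c\log n$, this exceeds $1/2$ for small $\eta$ and large $n$. ∎

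### 4.2 Censored data

**Proposition 4.2.** *Under (B1), there is $C$ such that, for large $n$,*
$$\sup_{\theta\in\Theta}\ \sup_{\mathcal P_\theta}\ \mathbb P\big(\|\widetilde h-h\|_\infty>C\varepsilon_n\big)\le n^{-2}.$$
*In particular, $\|\widetilde h-h\|_\infty=\mathcal O_{a.co.}(\varepsilon_n)$.*

**Proof.** The set $\langle\mathcal S,\theta\rangle$ contains an $h_K/2$-net of at most $C/\phi(h_K)$ points. Apply Chernoff's bound to the intervals of radius $h_K/2$ around them. Outside an event of probability $o(n^{-2})$, every window $\mathcal W$ then has at least $cn\phi(h_K)$ elements.

Condition on the $Z_i$. There are at most $n^2$ distinct windows. The terms averaged in $\widehat\varphi$ and $\widehat L$ are independent, and their sizes and variances are at most $C/h_H$. Their means are the convolutions in time of $\varphi(\cdot,\langle Z_i,\theta\rangle)$ and $L(\cdot,\langle Z_i,\theta\rangle)$ with $H'(\cdot/h_H)/h_H$. These lie within $2A\varepsilon_n$ of the targets.

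By Bernstein's inequality and (7), for fixed $\eta$ and large $n$, an average deviates from its mean by more than $\eta\varepsilon_n$ with probability at most $2n^{-c\eta^2}$. Take $\eta$ large, and sum over the windows and a time grid of mesh $h_H^2\varepsilon_n$. The Lipschitz property of $H$ and $H'$ extends the bound to all $t\in[1,2]$. Since $\varphi\le A$ and $1-L\ge1/A$, it passes to the ratio. ∎

We can now say how far the exponent can be improved. Put
$$\gamma(\alpha)=\Big(2+\frac\alpha{b_1}+\frac1{b_2}\Big)^{-1},\qquad0<\alpha\le1.$$

**Theorem 4.3.** *Consider designs satisfying (B1) and (B2).*

*(i) If $\dim(\Theta\cap\Pi)\ge p\alpha$ for some $p$-flat $\Pi$, then $\varepsilon_n\ge n^{-\gamma(\alpha)-o(1)}$.*

*(ii) For every $\alpha\in(0,1]$, some design has $\dim(\Theta\cap\Pi_p)=p\alpha$ for all $p$, and $\varepsilon_n\le C(\log n/n)^{\gamma(\alpha)}$.*

*(iii) If $\Theta$ contains a segment, then $\varepsilon_n\asymp(\log n/n)^{\gamma(1)}$.*

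*(iv) If $\phi$ is regularly varying at zero and $\Theta$ has uncountably many points in some flat, then $\varepsilon_n=n^{-\gamma(1)+o(1)}$.*

**Proof.** (i) Let $0<\alpha'<\alpha$. By (1), some $\Theta_\kappa$ has dimension greater than $p\alpha'$, so $N(\Theta_\kappa,r)\ge r^{-p\alpha'}$ for small $r$. Theorem 3.1 gives $\phi(r)\le Cr^{\alpha'}$. Insert this in (7) and let $\alpha'\uparrow\alpha$.

(ii) Let the complement of $B$ consist of the last $\lfloor\alpha(2q+1)\rfloor$ integers of each interval $(q^2,(q+1)^2]$, $q\ge0$. Then $j-g(j)\le\alpha j$, so (2) gives $\phi(r)\ge cr^\alpha$. The rate follows from (7).

For fixed $i$, the set (5) contains all but $O(\log q)$ of the chosen integers in the $q$-th interval, so it has density $\alpha$. Lemma 3.7 and (6) give dimension at least $p\alpha$. Theorem 3.1 and (1) give the reverse inequality.

(iii) This follows from Theorem 3.1 and (7).

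(iv) By admissibility, the exponent of regular variation lies in $[0,1]$. If it were below $1$, Potter's bounds would give (P), contradicting Theorem 3.2(ii). Hence $\phi(r)=r^{1+o(1)}$. ∎

**Remark 4.4.** The estimator is given the index, so the lower bounds also hold when the index is unknown. Smoothness is imposed only at the true index. Thus Proposition 4.2 and Theorem 4.3(ii) correspond to Corollaries 4.3 and 4.6 of [3], and we do not claim the faster rate for conditional hazards along misspecified indices. The restrictions of Section 3.1 concern the design alone and apply to that problem too.

## 5. Proofs of Technical Lemmas

Let $\nu_\theta$ be the law of $\langle Z,\theta\rangle$, and let $E_\theta$ be the closure of $\langle\mathcal S,\theta\rangle$.

**Proof of Lemma 3.3.** Fix $\theta\in\Theta$. Let $M_j$ be the number of half-open dyadic intervals of length $2^{-j}$ that meet $\langle\mathcal S,\theta\rangle$, and choose a point of this set in each. The balls of radius $2^{-j}$ around these points cover the set and overlap at most three times. Hence
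$$\mathbb P(Z\in\mathcal S)/C_0\le M_j\,\phi(2^{-j})\le3C_0.\tag{8}$$
Since $M_j\le M_{j+1}\le2M_j$, the function $g(j)=j-\lfloor\log_2(M_j/M_0)\rfloor$ starts at zero and has increments $0$ or $1$. By (B1), $\phi(r)\le C_0^2\phi(r')$ for $r\le r'$. This gives (2). Interpolating the values $2^{g(j)-j}$ linearly shows that $\phi$ is admissible.

For any admissible $\phi$, one may take $g(j)=\lfloor\log_2(2^j\phi_0(2^{-j})/\phi_0(1))\rfloor$. The formula for $\Lambda$ follows from
$$\frac{j\phi(2^{-j})}{\phi(j2^{-j})}\asymp2^{g(j)-g(j-k_j)}.\qquad∎$$

Put $\phi(r)=\phi(1)$ for $r>1$. By (2) and (B1), uniformly in $\theta\in\Theta$, $u\in E_\theta$, $r>0$ and $\lambda\ge1$,
$$\phi(\lambda r)\le C\lambda\phi(r),\qquad\nu_\theta[u-r,u+r]\asymp\phi(r).\tag{9}$$
Rescaling $Z$ therefore changes only $C_0$ and $\kappa$. In the next two proofs we assume that $\mathcal S$ lies in the unit ball.

**Proof of Lemma 3.4.** Let $\delta=2^{-j}$ and $\theta\in\Theta_\kappa$. Divide $\mathcal S$ into cells according to the dyadic interval of length $\delta$ containing $\langle z,\theta\rangle$. By (8), there are $M\le C/\phi(\delta)$ cells. Let $Z'$ be an independent copy of $Z$, and let $\chi_\theta$ indicate that $Z$ and $Z'$ lie in the same cell.

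Fix a unit vector $v\in V$. Let $\pi_a$ be the probability of cell $a$, and let $\sigma_a^2\le1$ be the conditional variance of $\langle Z,v\rangle$ there. Then $\sum_a\pi_a\sigma_a^2\ge I_\theta(v)\ge\kappa$, so
$$\mathbb E\big[\chi_\theta\langle Z-Z',v\rangle^2\big]=2\sum_a\pi_a^2\sigma_a^2\ge2\sum_a(\pi_a\sigma_a^2)^2\ge\frac{2\kappa^2}M\ge c\phi(\delta).$$

Take $p$ independent pairs, with indicators $\chi_{\theta,i}$. Let $Y_i$ be the projection of $Z_i-Z_i'$ on $V$, and put $\mathsf D=\det(Y_1,\dots,Y_p)$. Expanding the determinant gives
$$\mathbb E\Big[\mathsf D^2\prod_i\chi_{\theta,i}\Big]=p!\,\det\mathbb E\big[\chi_{\theta,1}Y_1Y_1^{\top}\big]\ge c\phi(\delta)^p.\tag{10}$$

Suppose that $\mathsf D\ne0$ and all $\chi_{\theta,i}=1$. The ball of radius $\delta/2$ around $\theta$ in $\Pi$ then lies in
$$\{\vartheta\in\Pi:\ |\langle Z_i-Z_i',\vartheta\rangle|\le2\delta\text{ for all }i\},$$
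a set of volume $(4\delta)^p/|\mathsf D|$. This can happen for at most $C/|\mathsf D|$ members of a $\delta$-separated family. The sum of the left side of (10) over the family is therefore at most $C\,\mathbb E|\mathsf D|\le C2^p$. ∎

**Proof of Lemma 3.5.** Put $D=2^k$, and write $\delta=2^{-j}$ at scale $j$. The idea is to follow the edge of a gap of $E_\theta$ when $\theta$ moves to $\theta'$. At most scales, the displacement of this edge predicts $\langle Z,\theta'-\theta\rangle$ too well to be compatible with $I_\theta\ge\kappa\|\cdot\|^2$ on $V$.

*Step 1: gaps.* Call $b\in E_\theta$ an *edge* if $(b,b+4\delta)\cap E_\theta=\emptyset$. We claim that, for a suitable constant $a_0$, the inequality $g(j)-g(j-k)>a_0$ implies that $[x,x+D\delta]$ contains an edge for every $x\in E_\theta$.

If it contains none, all its points lie within $4\delta$ of $E_\theta$. The intervals of radius $5\delta$ around the points $x+11i\delta$, $0\le i\le D/11$, are disjoint, and each has mass at least $c\phi(\delta)$. By (9), $D\phi(\delta)\le C\phi(D\delta)$. By (2), this bounds $g(j)-g(j-k)$ by a constant independent of $j$ and $k$.

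*Step 2: exceptional scales.* Fix $0<\eta<1$ with $48\eta^2<\kappa$. Divide $\mathcal S$ into finitely many Borel cells whose projections on $V$ have diameter at most $\eta$. A point $z$ in a cell $\mathcal C$ is *$(\theta,j)$-good* if
$$u\in E_\theta,\quad|u-\langle z,\theta\rangle|\le2D\delta\quad\Longrightarrow\quad\operatorname{dist}(u,\langle\mathcal C,\theta\rangle)<\eta\delta.$$

Fix $\theta$ and $\mathcal C$, and let $F$ be the closure of $\langle\mathcal C,\theta\rangle$. Let $F_j$ be the compact set of $x\in F$ for which some $u\in E_\theta$ satisfies $|u-x|\le2D\delta$ and $\operatorname{dist}(u,F)\ge\eta\delta$. Put
$$W_j=\{y\in\mathbb R:\ \eta\delta/2\le\operatorname{dist}(y,F)\le3D\delta\}.$$

Choose a maximal subset of $F_j$ with mutual distances greater than $6D\delta$, and let $n_j$ be its size. Then $\nu_\theta(F_j)\le Cn_j\phi(6D\delta)$. The intervals of radius $\eta\delta/2$ around the corresponding points $u$ are disjoint and lie in $W_j$. Thus $\nu_\theta(W_j)\ge cn_j\phi(\eta\delta/2)$, and (9) gives
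$$\nu_\theta(F_j)\le CD\,\nu_\theta(W_j).$$
A real number belongs to at most $1+\log_2(6D/\eta)$ of the sets $W_j$. Summing over the scales and the cells gives
$$\sum_{j\ge1}\mathbb P\big(Z\in\mathcal S,\ Z\text{ is not }(\theta,j)\text{-good}\big)\le Ck2^k.$$
Let $\mathcal E(\theta)$ consist of the $j$ whose term exceeds $\eta^2$. It has the required size.

*Step 3: displacement of an edge.* Suppose that $v=\theta'-\theta$ satisfies $\delta/2<\|v\|\le\delta$, and that both alternatives of the lemma fail. For $z\in\mathcal S$, let $b$ be the first edge of $E_\theta$ at or after $\langle z,\theta\rangle$, and put
$$b'=\sup\{\langle y,\theta'\rangle:\ y\in\mathcal S,\ \langle y,\theta\rangle\le b\}.$$
There are finitely many edges, so $b$ and $b'$ are step functions of $\langle z,\theta\rangle$. Since $b$ is an edge, the same supremum with $\langle y,\theta\rangle$ in place of $\langle y,\theta'\rangle$ equals $b$. Hence $b'\in E_{\theta'}$ and $|b'-b|\le\delta$. By Step 1,
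$$|b-\langle z,\theta\rangle|\le D\delta,\qquad|b'-\langle z,\theta'\rangle|\le(D+2)\delta\le2D\delta.$$

If $z$ is $(\theta,j)$-good, its cell contains $y$ with $|\langle y,\theta\rangle-b|<\eta\delta$. The gap forces $\langle y,\theta\rangle\le b$, so $\langle y,\theta'\rangle\le b'$. Therefore
$$\langle y,v\rangle\le b'-b+\eta\delta.$$
If $z$ is $(\theta',j)$-good, its cell contains $y'$ with $|\langle y',\theta'\rangle-b'|<\eta\delta$. Then $\langle y',\theta\rangle<b+3\delta$, and the gap forces $\langle y',\theta\rangle\le b$. Therefore
$$\langle y',v\rangle\ge b'-b-\eta\delta.$$

The function $\langle\cdot,v\rangle$ varies by at most $\eta\delta$ on a cell. So $|\langle z,v\rangle-(b'-b)|\le2\eta\delta$ whenever $z$ is good for both indices. The other points of $\mathcal S$ have probability at most $2\eta^2$, and for them this difference is at most $2\delta$. Consequently
$$\kappa\delta^2/4\le I_\theta(v)\le4\eta^2\delta^2+8\eta^2\delta^2,$$
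which contradicts the choice of $\eta$. ∎

**Proof of Lemma 3.7.** Let $U=\sum_{j\notin B}\omega_j2^{-j}$, with independent fair bits, and let $\mu$ be its law. Each possible string of $j$ initial digits has probability $2^{g(j)-j}$. Hence $\mu[u-r,u+r]\asymp\phi(r)$ on the support of $\mu$.

List the maximal intervals of $\mathbb N\setminus B$ as $(m_q,m_q']$, and write $U=\sum_qU_q$ accordingly. The $U_q$ are independent and almost surely determined by $U$. Each is uniform on the multiples of $2^{-m_q'}$ in $[0,2^{-m_q})$, or on that whole interval if $m_q'=\infty$. By (4), no $G_i$ meets $B$. Put
$$\tau_q=\sum_{i\ge1}\ \sum_{j\in G_i\cap(m_q,m_q']}2^{-j}.$$
Since $\rho(j)=j-m_q$ on the $q$-th interval, (4) gives $\sum_q2^{m_q}\tau_q\le1/16$. Define two sets of values of $U$:
$$\Gamma=\{U_q<2^{-m_q}-\tau_q\text{ for all }q\},\qquad\Gamma'=\Gamma\cap\{U_q\ge\tau_q\text{ for all }q\}.$$
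Then $\mu(\Gamma')\ge7/8$. With further independent fair bits $\xi=(\xi_0,\xi_1,\dots)$, set
$$Z=Ue_0+\xi_0\,\mathbf 1_\Gamma(U)\sum_{i\ge1}2^{-i/2}\xi_ie_i,$$
and let $\mathcal S$ be the support of $Z$. By (4), $a_i\le2^{-i-4}$. Thus the $i$-th coordinate lies in $[0,2^{-i/2}]$ on both of the closed sets $\mathcal S$ and $\Theta$. Compactness and the entropy bounds follow.

Fix $\theta\in\Theta$ and condition on $\xi$. Then
$$\langle Z,\theta\rangle=U+x\,\mathbf 1_\Gamma(U),\qquad x=\xi_0\sum_i\xi_ia_i.$$
We can write $x=\sum_qx_q$, where $0\le x_q\le\tau_q$ and $x_q$ is a multiple of $2^{-m_q'}$ when $m_q'$ is finite. On $\Gamma$, adding $x$ shifts each $U_q$ within its own range. It therefore carries $\mu|_\Gamma$ to $\mu|_{\Gamma_x}$, where
$$\Gamma_x=\{x_q\le U_q<2^{-m_q}-\tau_q+x_q\text{ for all }q\}\supset\Gamma'.$$

The conditional law of the index is thus $\mu|_{\Gamma^c}+\mu|_{\Gamma_x}$. It is at most $2\mu$, and it equals $\mu$ when $\xi_0=0$. Hence $\mu/2\le\nu_\theta\le2\mu$. As $\langle\mathcal S,\theta\rangle$ lies in the support of $\nu_\theta$, this proves (B1).

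On $\Gamma'$, the conditional law equals $\mu$ for every $\xi$. So, given an index value in $\Gamma'$, the sequence $\xi$ keeps its original law. Also $U\in\Gamma$ on this event, since otherwise the index would equal $U\notin\Gamma'$. For $v=\sum_{i\ge1}v_ie_i\ne0$, we obtain
$$I_\theta(v)\ge\frac78\operatorname{Var}\Big(\xi_0\sum_i2^{-i/2}v_i\xi_i\Big)\ge\frac7{64}\sum_i2^{-i}v_i^2>0.$$
This proves (B2). ∎

**Proof of Lemma 3.8.** Start with any $B$ satisfying (2). Choose $a$, and then an integer $Q$, such that $\underline d(J_a)-a/Q\ge\alpha$. We shall gather the elements of $B$ into batches placed where they do little harm.

For $d\in B$, put
$$w(d)=\#\{j\in J_a:\ j-k_j<d\le j\}.$$
For $d\le m$ we have $w(d)=O(\log m)$. By the definition of $J_a$,
$$\sum_{d\in B,\ d\le m}w(d)\le am+O(\log m).$$
Divide $B$ into consecutive groups of $Q$ elements, discarding an incomplete last group. Let $d_q$ minimize $w$ in the $q$-th group. At most one group straddles $m$, so
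$$\sum_{d_q\le m}w(d_q)\le am/Q+O(\log m).$$
Hence the set $J'$ of those $j\in J_a$ for which $(j-k_j,j]$ contains no $d_q$ has lower density at least $\alpha$.

Build $B'$ by taking, for $q=1,2,\dots$ in turn, the first $Q$ unused integers at or after $d_q$. The integer following the $q$-th batch is $\max_{0\le\ell<q}(d_{q-\ell}+(\ell+1)Q)$. Since $d_q-d_{q-\ell}\ge(\ell-1)Q$, the batch lies in $[d_q,d_q+2Q)$. The counting functions of $B$ and $B'$ therefore differ by at most $3Q$, and $B'$ also satisfies (2).

Define $\rho$ and the sets (5) from $B'$. Every $j\in J'$ has $\rho(j)\ge k_j-2Q$. If also $j\notin G_i$ and $2^k\le j<2^{k+1}$, then
$$k-2Q\le\rho(j)<k+2\log_2(k+1)+i+6.$$
For fixed $i$, this leaves $O(\log k)$ values of $\rho(j)$. Integers sharing a value of $\rho$ are at least that value apart. So $J'\setminus G_i$ has $O(2^k\log k/k)$ elements in $[2^k,2^{k+1})$. It has density zero, and $\underline d(G_i)\ge\alpha$. ∎
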